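\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, fullpage}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bz}{\bm\zeta}
\newcommand{\SRO}{\hat v_N^{\mathrm{SRO}}}
\newcommand{\LF}{\hat v_N^{\mathrm{LF}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{When Can Two-Stage Sample Robust Optimization with Random Recourse Be Approximated? A Rank-One Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the recourse matrix is fixed, two-stage sample robust optimization can be approximated by local linear decision rules, and \citet{dai2026} identified the supports on which such rules always exist. They left open the case of a random recourse matrix, where linear rules can be infeasible at every positive radius. We treat this case for $\ell_\infty$ neighborhoods under rank-one uncertainty: each of the $d$ uncertain parameters changes the second-stage data by a matrix of rank at most one. This includes the model in which every random coefficient is a separate parameter. We show that a linear program of polynomial size, based on linear-fractional decision rules, has a value between the exact sample robust values at radii $\rho$ and $4d\rho$. The bound needs no complete recourse, strict feasibility, sign, or boundedness assumption. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves the factor $d^{1-\eta}$ for a fixed $\eta>0$, and none achieves any finite factor for rank two. For bounded decisions and a distribution with a density and known compact support, the program is asymptotically optimal without any local feasibility condition, provided that the radii are reduced near the boundary of the support. Finally, we consider systems that can keep all their uncertain columns in use. On a full-dimensional polytope, all such systems admit local linear-fractional rules if and only if the polytope is a column-wise product of simple polytopes.
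\end{abstract}

\section{Introduction}

In many two-stage linear programs, uncertainty changes the effect of the recourse actions themselves. A production run has a random yield, a shipment loses a random fraction of its load, and a transmission line has an uncertain susceptance. The second-stage matrix is then random, and the problem is said to have \emph{random recourse} \citep{birge1997}.

When only a sample is available, sample robust optimization (SRO) protects the first-stage decision against all realizations in a small ball around each observation \citep{bertsimas2023}. For fixed recourse, \citet{bertsimas2022} approximate this problem with one linear decision rule per ball. They prove asymptotic optimality under a local feasibility condition. \citet{dai2026} show that global feasibility implies this condition for all recourse systems exactly when the support is a simple polyhedron. They pose the extension to random recourse as an open direction.

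Two difficulties arise there. First, optimizing over linear rules is intractable in general, because the constraints become quadratic in the uncertainty \citep{bental2004}. Semidefinite and copositive methods address this difficulty \citep{bental2004,fan2024}. Second, linear rules may not exist. The equation $\xi y=1$ is solvable for every $\xi\in[1,2]$, yet no linear or polynomial rule solves it on any interval. The guarantees against fully adaptive decisions that we know of require special structure, such as nonnegative packing constraints \citep{bertsimas2015,awasthi2019}.

We show that both difficulties can be overcome when each uncertain parameter enters through a matrix of rank one. The method treats the product of a parameter and a decision as a disturbance of the right-hand side. A linear program chooses a bound on this disturbance together with a linear response to it, and the resulting policy is a linear-fractional function of the uncertainty. It is easy to see that this program is conservative. Our main result is the converse: \emph{if the program rejects a decision at radius $\rho$, then the decision really fails at some realization within distance $4d\rho$.} The factor does not depend on the coefficients of the problem. It has the same order as the loss of linear rules under fixed recourse.

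The contributions are as follows.
\begin{enumerate}
\item For rank-one uncertainty and $\ell_\infty$ balls, we approximate two-stage SRO by a linear program of polynomial size, losing a factor of at most $4d$ in the radius (Theorem~\ref{thm:main}). With one sample, this is a guarantee for two-stage robust optimization over a box. To our knowledge, it is the first such guarantee for random recourse with arbitrary equations and inequalities.

\item For bounded decisions and radii reduced near the boundary of a compact support, we prove asymptotic optimality (Theorem~\ref{thm:asymptotic}). No local feasibility condition is needed if the distribution has a density. Arbitrary distributions are covered under an interiority and activity condition.

\item We show that, unless $\mathrm P=\mathrm{NP}$, the factor cannot be lowered to $d^{1-\eta}$. No finite factor is possible for rank two, or when the balls are intersected with the support, even if the support is a box and the radius is small (Theorem~\ref{thm:hard}).

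\item For full-dimensional polytopes and systems that can keep their uncertain columns in use, we extend the characterization of \citet{dai2026} to random recourse. Products of simple polytopes take the place of simple polytopes (Theorem~\ref{thm:geometry}).
\end{enumerate}

Several ingredients have precedents. Bounding multiplicative uncertainty by an additive disturbance is a small-gain idea from robust control \citep{khammash1991}, and \citet{chen2024} optimize such a bound jointly with a linear feedback. Our contribution is the converse guarantee. Its closest predecessor is the theorem of \citet{rump1999}, which estimates the componentwise distance of a square matrix to singularity within a factor linear in its order. We recall that the plank theorem of \citet{ball1991}, our main tool, has also been applied recently to a related conjecture of Rump on square matrices. For conic systems, \citet{pena2003} and \citet{lewis2004} characterize structured distances to infeasibility by nonconvex formulas. Related hardness results for square matrices are due to \citet{poljak1993} and \citet{fu1997}. For fixed recourse, \citet{leclere2026} characterizes when linear rules are exact for all right-hand sides.

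Section~\ref{sec:setup} states the model and the question. Section~\ref{sec:approx} presents the approximation and its guarantees, Section~\ref{sec:hard} the hardness results, and Section~\ref{sec:geometry} the geometric characterization. Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\textbf{Notation.} Vectors and matrices are in boldface, $(\bm a;\bm b)$ is a stacked vector, and inequalities and absolute values act on each component. We write $[k]=\{1,\ldots,k\}$, $\bm e$ for the vector of ones, and $\bm e_i$ for a unit vector. The closed $\ell_\infty$ ball with center $\bz$ and radius $\rho$ is $B(\bz,\rho)$. For $\bz\in\Xi\subset\R^d$, we let $D(\bz)$ be the $\ell_\infty$ distance from $\bz$ to $\R^d\setminus\Xi$. A $d$-dimensional polytope is \emph{simple} if each vertex lies on exactly $d$ facets.

\section{Preliminaries and the Open Question}\label{sec:setup}

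Consider the two-stage problem
\begin{equation}\label{eq:true}
v^\star=\inf_{\bm x\in\R^n}\Big\{V(\bm x)\triangleq\bm c^\top\bm x+\E\big[Q(\bm x,\tilde\bxi)\big]\Big\},
\end{equation}
where
\[
Q(\bm x,\bxi)=\inf_{\bm y\in\R^r}\big\{\bm q(\bxi)^\top\bm y:\ \bm T(\bxi)\bm x+\bm W(\bxi)\bm y\ge\bm h(\bxi)\big\}.
\]
There are $m$ constraints, and $\bm q,\bm T,\bm W,\bm h$ are affine in $\bxi\in\R^d$. An equation is written as two inequalities. The distribution $\Pp$ of $\tilde\bxi$ is unknown, but it is concentrated on a known set $\Xi$. We collect the second-stage data in the matrix
\[
\bm M(\bxi)=\begin{bmatrix}\bm T(\bxi)&\bm W(\bxi)&-\bm h(\bxi)\\ \bm 0^\top&-\bm q(\bxi)^\top&0\end{bmatrix}
=\bm M_0+\sum_{k\in[d]}\xi_k\bm M_k .
\]
For every real $\theta$,
\begin{equation}\label{eq:epi}
Q(\bm x,\bxi)\le\theta\quad\Longleftrightarrow\quad
\bm M(\bxi)(\bm x;\bm y;1)+\theta\bm e_{m+1}\ge\bm 0\ \text{ for some }\bm y\in\R^r .
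\end{equation}
Given samples $\bxi^1,\ldots,\bxi^N$ and radii $\bm\rho\in\R^N_+$, the sample robust problem is
\begin{equation}\label{eq:sro}
\SRO(\bm\rho)=\inf_{\bm x,\bm\theta}\Big\{\bm c^\top\bm x+\frac1N\sum_{i\in[N]}\theta_i:\ Q(\bm x,\bxi)\le\theta_i\quad\forall\bxi\in B(\bxi^i,\rho_i),\ i\in[N]\Big\}.
\end{equation}
\citet{bertsimas2022} intersect each ball with $\Xi$. We instead account for $\Xi$ through the choice of $\rho_i$. Section~\ref{sec:hard} explains the reason.

\begin{definition}[Rank-one uncertainty]\label{def:rank}
The problem has \emph{rank-one uncertainty with $p$ directions} if there are vectors $\bm u_1,\ldots,\bm u_p$ and $\bm v_1,\ldots,\bm v_d$ and a surjection $\pi:[d]\to[p]$ such that $\bm M_k=\bm u_{\pi(k)}\bm v_k^\top$ for all $k\in[d]$.
\end{definition}

We always have $p\le d$, and $p=d$ is admissible whenever $\bm M_1,\ldots,\bm M_d$ have rank at most one. A parameter has rank at most one if it appears only in the right-hand side, only in one column, or only in one equation or inequality. The definition therefore covers the fixed-recourse model of \citet{dai2026}. It also covers the classical model in which $\bxi$ lists the random coefficients of $(\bm q,\bm T,\bm W,\bm h)$. There, $p$ can be taken as the number of equations, inequalities, and objective rows that contain a random coefficient. The definition does not ask the components of $\tilde\bxi$ to be independent.

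Once $\bm x$ is fixed, the constraints under rank-one uncertainty form a \emph{recourse system}
\begin{equation}\label{eq:system}
\bm W_0\bm y+\sum_{k\in[d]}\xi_k\,z_k(\bm y)\,\bm g_k\ge\bm b,
\end{equation}
where $\bm g_k\in\R^m$ and each $z_k$ is a real affine function. As in \citet{dai2026}, the system is \emph{globally feasible} on $\Xi$ if it has a solution for every $\bxi\in\Xi$. Their case is $z_k\equiv1$. The example $\xi y=1$ shows that we need a larger class of rules.

\begin{definition}[Linear-fractional rules]\label{def:lf}
A \emph{linear-fractional decision rule} centered at $\bz$ is a map
\begin{equation}\label{eq:rule}
\bm y(\bxi)=\bm y_0+\bm Y\big(\bm I-\bm K(\bxi-\bz)\big)^{-1}\bm\phi(\bxi-\bz),
\end{equation}
where the matrix $\bm K(\cdot)$ and the vector $\bm\phi(\cdot)$ depend linearly on their argument. A system is \emph{locally linear-fractional feasible} at $\bz\in\Xi$ if such a rule solves it on a neighborhood of $\bz$ in $\Xi$.
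\end{definition}

Linear decision rules are the case $\bm K\equiv\bm 0$. The open direction of \citet{dai2026} leads to the following question.

\begin{quote}
\textbf{Central Question:} \emph{Under random recourse, does feasibility on a ball imply a certificate of feasibility on a smaller ball that can be optimized in polynomial time?}
\end{quote}

\section{An Approximation via Linear-Fractional Decision Rules}\label{sec:approx}

Throughout this section, the problem has rank-one uncertainty with $p$ directions. The theorems are proved in Appendix~\ref{app:approx}.

\subsection{The Linear Program}

Fix a center $\bz$, a radius $\rho\ge0$, and a pair $(\bm x,\theta)$. For variables $\bm y_0,\ldots,\bm y_p\in\R^r$ and $\bm t\in\R^p$, put $\bm a_0=(\bm x;\bm y_0;1)$ and $\bm a_\ell=(\bm 0;\bm y_\ell;0)$ for $\ell\in[p]$. Consider the constraints
\begin{subequations}\label{eq:cert}
\begin{align}
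\bm M(\bz)\bm a_0+\theta\bm e_{m+1}&\ \ge\ \sum_{\ell\in[p]}\big|\bm M(\bz)\bm a_\ell+t_\ell\bm u_\ell\big|,\label{eq:cert1}\\
t_\ell&\ \ge\ \rho\sum_{k:\,\pi(k)=\ell}\ \sum_{j=0}^p\big|\bm v_k^\top\bm a_j\big|\qquad\forall\ell\in[p].\label{eq:cert2}
\end{align}
\end{subequations}
The first says that, for every $\bm s\in[-1,1]^p$, the decision $\bm y_0+\sum_\ell s_\ell\bm y_\ell$ absorbs the disturbance $\sum_\ell t_\ell s_\ell\bm u_\ell$. The second says that the disturbances caused by these decisions stay within the same range. Our approximation imposes one copy of \eqref{eq:cert} per sample:
\begin{equation}\label{eq:lf}
\LF(\bm\rho)=\inf_{\bm x,\bm\theta}\Big\{\bm c^\top\bm x+\frac1N\sum_{i\in[N]}\theta_i:\ \eqref{eq:cert}\text{ is solvable for }(\bz,\rho,\theta)=(\bxi^i,\rho_i,\theta_i)\ \ \forall i\in[N]\Big\}.
\end{equation}
After the absolute values are linearized, this is a linear program with $O(n+Np(m+r+d))$ variables and constraints.

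\subsection{The Approximation Guarantee}

Our main theorem answers the central question for rank-one uncertainty.

\begin{theorem}\label{thm:main}
Assume rank-one uncertainty with $p$ directions. For all $\bz\in\R^d$, $\rho\ge0$, $\bm x\in\R^n$, and $\theta\in\R$, the following hold.
\begin{itemize}
\item[(i)] If \eqref{eq:cert} is solvable, then $Q(\bm x,\bxi)\le\theta$ for all $\bxi\in B(\bz,\rho)$. On the interior of this ball, one linear-fractional rule is feasible and has cost at most $\theta$.
\item[(ii)] If $Q(\bm x,\bxi)\le\theta$ for all $\bxi\in B(\bz,4p\rho)$, then \eqref{eq:cert} is solvable.
\end{itemize}
\end{theorem}

Part (ii) rests on the following idea. If \eqref{eq:cert} has no solution, Farkas' lemma yields a family of multiplier vectors indexed by an $\ell_1$ ball. A member of this family gives a violating realization after one division for each parameter, and the realization is close to $\bz$ unless a divisor is small. Each of the $p$ divisors is small only on a thin slab. The plank theorem shows that these slabs cannot cover the ball.

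\begin{corollary}\label{cor:sandwich}
Under rank-one uncertainty with $p\le d$ directions, all samples and radii satisfy
\[
\SRO(\bm\rho)\ \le\ \LF(\bm\rho)\ \le\ \SRO(4p\bm\rho).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the three sets of feasible pairs $(\bm x,\bm\theta)$ are nested.
\end{proof}

The corollary remains true under further constraints on $\bm x$, including integrality. It also shows that the linear program converges to $v^\star$ for all vanishing radii if and only if the exact problem \eqref{eq:sro} does. A second consequence concerns the existence of local policies.

\begin{corollary}\label{cor:interior}
If \eqref{eq:system} is globally feasible on a closed set $\Xi\ne\R^d$, then it is locally linear-fractional feasible at every interior point $\bz$ of $\Xi$. One rule is feasible whenever $\|\bxi-\bz\|_\infty<D(\bz)/(4d)$.
\end{corollary}

\begin{proof}
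Apply part (ii) and then part (i) of Theorem~\ref{thm:main} with $\bm q\equiv\bm 0$, $\theta=0$, $p=d$, and $\rho=D(\bz)/(4d)$.
\end{proof}

This fails for rank two. The system $1\le y\le2$, $\xi y\ge\xi$, $\xi y\ge2\xi$ is feasible for every real $\xi$. It forces $y=2$ for $\xi>0$ and $y=1$ for $\xi<0$, so no feasible rule is continuous at $0$.

The factor in Theorem~\ref{thm:main} is tight up to the constant $4$, even for fixed recourse. Ask for weights $y_{\bm\sigma}\ge0$, indexed by $\bm\sigma\in\{-1,1\}^d$, with $\sum y_{\bm\sigma}=1$ and $\sum y_{\bm\sigma}\bm\sigma=\bxi$. This system is feasible on $B(\bm 0,1)$ and has $p=d$. A solution of \eqref{eq:cert} with $\bz=\bm 0$ and $\rho>0$ has $\bm t\ge\rho\bm e$. It therefore gives weights $\beta_{\bm\sigma}+\bm\psi_{\bm\sigma}^\top\bxi$ that are feasible on $B(\bm 0,\rho)$. Then $\rho\|\bm\psi_{\bm\sigma}\|_1\le\beta_{\bm\sigma}$, $\sum\beta_{\bm\sigma}=1$, and $\sum\bm\sigma\bm\psi_{\bm\sigma}^\top=\bm I$. Taking traces gives $d\le1/\rho$.

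\subsection{Asymptotic Optimality}

Given a target radius $\epsilon_N>0$, we use the radii
\begin{equation}\label{eq:radii}
\rho_i=\min\Big\{\epsilon_N,\ \frac{D(\bxi^i)}{4p}\Big\},\qquad i\in[N].
\end{equation}
Only samples within distance $4p\epsilon_N$ of the boundary of $\Xi$ receive a reduced radius.

\begin{theorem}\label{thm:asymptotic}
Assume rank-one uncertainty, and let the samples be independent draws from $\Pp$. Suppose that $\Xi$ is compact, $\epsilon_N\to0$, $v^\star<\infty$, and the set of pairs $(\bm x,\bm y)$ that are feasible for some $\bxi\in\Xi$ is bounded. Suppose also that one of the following holds.
\begin{itemize}
\item[(a)] $\Pp$ has a density, and $\Xi$ is its support.
\item[(b)] The support of $\Pp$ lies in the interior of $\Xi$. Moreover, for some $\bm x^0$, every $\bxi\in\Xi$ admits a feasible $\bm y$ with $\bm v_k^\top(\bm x^0;\bm y;1)>0$ for all $k\in[d]$.
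\end{itemize}
Then, with the radii \eqref{eq:radii}, $\LF(\bm\rho)\to v^\star$ almost surely. Almost surely, every accumulation point of optimal first-stage decisions of \eqref{eq:lf} is optimal for \eqref{eq:true}.
\end{theorem}

Case (a) contains no local feasibility condition and no condition on the shape of $\Xi$. If $\Xi$ is a polytope, simple or not, then almost surely all radii are positive and the proportion of reduced radii tends to zero. In case (b), the distribution may have atoms or lie on a lower-dimensional set, and no radius is reduced once $N$ is large. For right-hand-side uncertainty, the condition on $\bm x^0$ is just global feasibility.

Some condition of this kind is needed even for the exact problem. Take $\Xi=[-1,1]$ and $Q(\xi)=\min\{-y:\xi y=0,\ 0\le y\le1\}$, and let $\Pp$ be the point mass at $0$. Then $v^\star=-1$, whereas \eqref{eq:sro} has value $0$ for all positive radii.

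\section{Limits of Polynomial-Time Approximation}\label{sec:hard}

Corollary~\ref{cor:sandwich} loses a factor of order $d$, assumes rank one, and does not intersect the balls with $\Xi$. The next theorem, proved in Appendix~\ref{app:hard}, shows that each of these features reflects a computational barrier. We consider instances with rational data, zero cost, no first-stage decision, and one sample at the origin. The value $v(\rho)$ of \eqref{eq:sro} is then $0$ or $+\infty$.

\begin{theorem}\label{thm:hard}
In each of the following settings, it is NP-hard to distinguish the two stated cases.
\begin{itemize}
\item[(i)] For rank-one uncertainty and a fixed $\eta\in(0,1)$: $v(1)=+\infty$, or $v(d^{1-\eta})=0$.
\item[(ii)] For matrices $\bm M_1,\ldots,\bm M_d$ of rank at most two: $v(1)=+\infty$, or $v(\rho)=0$ for all $\rho>0$.
\item[(iii)] For rank-one uncertainty, with the ball in \eqref{eq:sro} intersected with $\Xi=[0,1]^d$: $v(\rho)=+\infty$ for all $\rho>0$, or $v(\rho)=0$ for all $\rho>0$.
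\end{itemize}
\end{theorem}

Say that an algorithm achieves the factor $\kappa$ if it returns a value between $v(\rho)$ and $v(\kappa\rho)$, and assume $\mathrm P\ne\mathrm{NP}$. By part (i), no polynomial-time algorithm improves the exponent of $d$ in Corollary~\ref{cor:sandwich}. By parts (ii) and (iii), none achieves a finite factor in the other two settings, even a factor that depends on the instance. In particular, local feasibility is hard to decide at a simple vertex once the recourse is random.

\section{A Geometric Characterization at the Boundary}\label{sec:geometry}

Corollary~\ref{cor:interior} gives local rules at all interior points. At the boundary, simpleness alone is not enough. On $[0,1]^2$, the rank-one system $0\le y\le1$, $\xi_1(1-y)=\xi_2y$ is globally feasible. Away from the origin it forces $y=\xi_1/(\xi_1+\xi_2)$, so no feasible rule is continuous there. In this example, the factors $1-y$ and $y$ are sometimes forced to vanish. Excluding this behavior leads to an exact characterization.

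Fix a partition of $[d]$ into nonempty blocks $J_1,\ldots,J_S$. The system \eqref{eq:system} \emph{respects} the partition if $z_k=z_{k'}$ whenever $k$ and $k'$ lie in the same block. For example, a block may consist of the parameters of column $j$, with $z_k=y_j$, or of those of the right-hand side, with $z_k\equiv1$.

\begin{definition}[Actively feasible]
The system \eqref{eq:system} is \emph{actively feasible} on $\Xi$ if, for every $\bxi\in\Xi$, it has a solution $\bm y$ with $z_k(\bm y)>0$ for all $k\in[d]$.
\end{definition}

\begin{theorem}\label{thm:geometry}
For a full-dimensional polytope $\Xi\subset\R^d$ and a partition $J_1,\ldots,J_S$, the following are equivalent.
\begin{itemize}
\item[(i)] Every actively feasible system that respects the partition is locally linear-fractional feasible at every point of $\Xi$.
\item[(ii)] $\Xi=\Xi_1\times\cdots\times\Xi_S$ for simple polytopes $\Xi_j\subset\R^{J_j}$.
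\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:geometry}. With one block, (ii) is the condition of \citet{dai2026}, and we use their construction to show that simpleness is necessary. With several blocks, no facet may couple different blocks. A nonredundant budget constraint shared by several columns therefore violates (ii), whether or not the budget is an integer.

\section{Conclusion and Future Work}\label{sec:conclusion}

For $\ell_\infty$ balls and rank-one uncertainty, a linear program approximates two-stage sample robust optimization with random recourse within a factor $4d$ in the radius. Unless $\mathrm P=\mathrm{NP}$, the exponent of $d$ is optimal and rank two admits no finite factor. Under the assumptions of Theorem~\ref{thm:asymptotic}, the program is also asymptotically optimal.

Three questions remain. Theorem~\ref{thm:geometry} is an existence result, and we have not turned it into a tractable scheme with unreduced radii at the boundary. For Euclidean balls, comparison with inscribed and circumscribed cubes gives the factor $4p\sqrt d$, which may not be optimal. Finally, the practical loss of \eqref{eq:lf} may be much smaller than its worst case, and we have not tested it numerically.

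\appendix

\section{Proof of Results in Section~\ref{sec:approx}}\label{app:approx}

We use the plank theorem in the following form.

\begin{lemma}[\citealp{ball1991}]\label{lem:plank}
Let $\varphi_1,\ldots,\varphi_L$ be linear functionals of norm one on a finite-dimensional real normed space. Let $m_1,\ldots,m_L$ be real numbers, and let $w_1,\ldots,w_L>0$ satisfy $\sum_iw_i\le1$. Then some point $\bm\lambda$ of the closed unit ball satisfies $|\varphi_i(\bm\lambda)-m_i|\ge w_i$ for all $i\in[L]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\bm M=\bm M(\bz)$.

\emph{Part (i).} Fix a solution of \eqref{eq:cert} and a vector $\bm\delta$ with $\|\bm\delta\|_\infty\le\rho$. For $\bm s\in[-1,1]^p$, put
\[
\bm a(\bm s)=\bm a_0+\sum_{j\in[p]}s_j\bm a_j,\qquad
w_\ell(\bm s)=\sum_{k:\,\pi(k)=\ell}\delta_k\,\bm v_k^\top\bm a(\bm s).
\]
By \eqref{eq:cert2}, $|w_\ell(\bm s)|\le t_\ell$. Define $\Phi_\ell(\bm s)=w_\ell(\bm s)/t_\ell$ if $t_\ell>0$, and $\Phi_\ell(\bm s)=0$ otherwise. In both cases $w_\ell(\bm s)=t_\ell\Phi_\ell(\bm s)$. The affine map $\bm\Phi$ sends $[-1,1]^p$ into itself, so it has a fixed point $\bm s$. At this point,
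\begin{align*}
\bm M(\bz+\bm\delta)\bm a(\bm s)+\theta\bm e_{m+1}
&=\bm M\bm a(\bm s)+\sum_{\ell\in[p]}w_\ell(\bm s)\bm u_\ell+\theta\bm e_{m+1}\\
&=\bm M\bm a_0+\theta\bm e_{m+1}+\sum_{\ell\in[p]}s_\ell\big(\bm M\bm a_\ell+t_\ell\bm u_\ell\big)\ \ge\ \bm 0
\end{align*}
by \eqref{eq:cert1}. Thus $\bm y_0+\sum_\ell s_\ell\bm y_\ell$ is feasible at $\bz+\bm\delta$ and costs at most $\theta$.

We can write $\bm\Phi(\bm s)=\bm\phi(\bm\delta)+\bm K(\bm\delta)\bm s$ with $\bm\phi$ and $\bm K$ linear in $\bm\delta$. If $\|\bm\delta\|_\infty<\rho$, then by \eqref{eq:cert2} each row of $\bm K(\bm\delta)$ has $\ell_1$ norm at most $\|\bm\delta\|_\infty/\rho<1$. Hence $\bm s=(\bm I-\bm K(\bm\delta))^{-1}\bm\phi(\bm\delta)$, and the policy has the form \eqref{eq:rule}.

\emph{Part (ii).} Suppose that \eqref{eq:cert} has no solution. We construct $\bm\delta$ with $\|\bm\delta\|_\infty\le4p\rho$ and $Q(\bm x,\bz+\bm\delta)>\theta$.

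\emph{Step 1: multipliers.} The system \eqref{eq:cert} is equivalent to the finitely many linear inequalities
\[
\Big[\bm M\bm a_0+\theta\bm e_{m+1}+\sum_{\ell\in[p]}\sigma_\ell(\bm M\bm a_\ell+t_\ell\bm u_\ell)\Big]_i\ge0,
\qquad
t_\ell+\rho\sum_{k:\,\pi(k)=\ell}\sum_{j=0}^p\sigma_{jk}\bm v_k^\top\bm a_j\ge0,
\]
taken over all rows $i$, all $\ell$, and all signs $\sigma_\ell,\sigma_{jk}\in\{-1,1\}$. By Farkas' lemma, a nonnegative combination of their left-hand sides is a negative constant as a function of $(\bm y_0,\ldots,\bm y_p,\bm t)$. After summing over the signs, this combination has the form
\begin{equation}\label{eq:comb}
\bm\mu_0^\top(\bm M\bm a_0+\theta\bm e_{m+1})+\sum_{\ell\in[p]}\bm\mu_\ell^\top(\bm M\bm a_\ell+t_\ell\bm u_\ell)+\sum_{\ell\in[p]}\gamma_\ell t_\ell+\sum_{j=0}^p\sum_{k\in[d]}\alpha_{jk}\bm v_k^\top\bm a_j,
\end{equation}
where
\begin{equation}\label{eq:bounds}
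|\bm\mu_\ell|\le\bm\mu_0,\qquad\gamma_\ell\ge0,\qquad|\alpha_{jk}|\le\rho\gamma_{\pi(k)} .
\end{equation}
For $j=0,\ldots,p$, define
\[
\bm f_j=\bm M^\top\bm\mu_j+\sum_{k\in[d]}\alpha_{jk}\bm v_k,\qquad
F_j=\bm f_j^\top(\bm x;\bm 0;1)+\theta\,\bm e_{m+1}^\top\bm\mu_j .
\]
The coefficients of $\bm y_j$ and $t_\ell$ in \eqref{eq:comb} vanish, and the constant term is negative. Therefore
\begin{equation}\label{eq:dual}
\bm f_j^\top(\bm 0;\bm y;0)=0\quad\forall\bm y\in\R^r,\ 0\le j\le p,\qquad
\bm u_\ell^\top\bm\mu_\ell=-\gamma_\ell\quad\forall\ell\in[p],\qquad F_0<0 .
\end{equation}

\emph{Step 2: a family of multipliers.} For $\bm\lambda\in\R^p$ with $\|\bm\lambda\|_1\le1$, set
\[
\bm\mu(\bm\lambda)=\bm\mu_0+\sum_{j\in[p]}\lambda_j\bm\mu_j,\qquad
\alpha_k(\bm\lambda)=\alpha_{0k}+\sum_{j\in[p]}\lambda_j\alpha_{jk},
\]
and define $\bm f(\bm\lambda)$ and $F(\bm\lambda)$ in the same way. By \eqref{eq:bounds},
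\begin{equation}\label{eq:family}
\bm\mu(\bm\lambda)\ge\bm 0,\qquad|\alpha_k(\bm\lambda)|\le2\rho\gamma_{\pi(k)} .
\end{equation}

\emph{Step 3: choosing a member.} Write $\bm u_\ell^\top\bm\mu(\bm\lambda)=\beta_\ell+\bm b_\ell^\top\bm\lambda$. By \eqref{eq:dual}, entry $\ell$ of $\bm b_\ell$ equals $-\gamma_\ell$, so $\|\bm b_\ell\|_\infty\ge\gamma_\ell$. We apply Lemma~\ref{lem:plank} in $(\R^p,\|\cdot\|_1)$. For each $\ell$ with $\gamma_\ell>0$, take the functional $\bm b_\ell/\|\bm b_\ell\|_\infty$ twice, with the two offsets $\pm\beta_\ell/\|\bm b_\ell\|_\infty$, and give each copy the weight $1/(2p)$. We obtain $\bm\lambda$ with $\|\bm\lambda\|_1\le1$ and
\begin{equation}\label{eq:away}
\big|\bm u_\ell^\top\bm\mu(\bm\lambda)\big|\ge\frac{\gamma_\ell}{2p},\qquad
\big|\bm u_\ell^\top\bm\mu(-\bm\lambda)\big|\ge\frac{\gamma_\ell}{2p}\qquad\forall\ell\in[p].
\end{equation}
These inequalities are trivial when $\gamma_\ell=0$; if $\bm\gamma=\bm 0$, take $\bm\lambda=\bm 0$. Since $F(\bm\lambda)+F(-\bm\lambda)=2F_0<0$, we may change the sign of $\bm\lambda$ so that $F(\bm\lambda)<0$.

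\emph{Step 4: a violating realization.} Let $\bm\mu=\bm\mu(\bm\lambda)$. Set $\delta_k=\alpha_k(\bm\lambda)/(\bm u_{\pi(k)}^\top\bm\mu)$ if $\gamma_{\pi(k)}>0$, and $\delta_k=0$ otherwise. By \eqref{eq:family} and \eqref{eq:away}, every $k$ satisfies $|\delta_k|\le4p\rho$ and $\delta_k\,\bm u_{\pi(k)}^\top\bm\mu=\alpha_k(\bm\lambda)$. Since $\bm M_k=\bm u_{\pi(k)}\bm v_k^\top$,
\[
\bm M(\bz+\bm\delta)^\top\bm\mu=\bm M^\top\bm\mu+\sum_{k\in[d]}\delta_k\big(\bm u_{\pi(k)}^\top\bm\mu\big)\bm v_k=\bm f(\bm\lambda).
\]
By \eqref{eq:dual}, every $\bm y\in\R^r$ then satisfies
\[
\bm\mu^\top\big(\bm M(\bz+\bm\delta)(\bm x;\bm y;1)+\theta\bm e_{m+1}\big)=F(\bm\lambda)<0 .
\]
As $\bm\mu\ge\bm 0$, it follows from \eqref{eq:epi} that $Q(\bm x,\bz+\bm\delta)>\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymptotic}]
The feasible triples $(\bm x,\bm y,\bxi)$ with $\bxi\in\Xi$ form a compact set. Let $C$ bound $|\bm q(\bxi)^\top\bm y|$ on it. Then $Q$ is lower semicontinuous on $\R^n\times\Xi$ and takes values in $[-C,C]\cup\{+\infty\}$ there. By Fatou's lemma, $V$ is lower semicontinuous. Its domain is bounded and nonempty, so it has a minimizer $\bm x^\star$. The set $\{\bxi\in\Xi:Q(\bm x^\star,\bxi)\le C\}$ is closed and has probability one. It therefore contains the support $\Xi_0$ of $\Pp$.

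\emph{Step 1: an upper bound.} For $\bxi\in\Xi$ and $\epsilon>0$, put
\[
Q_\epsilon(\bm x,\bxi)=\sup\{Q(\bm x,\bz):\bz\in\Xi,\ \|\bz-\bxi\|_\infty<\epsilon\},\qquad
\bar Q=\lim_{\epsilon\downarrow0}Q_\epsilon .
\]
The function $Q_\epsilon(\bm x,\cdot)$ is lower semicontinuous, and hence measurable. Call $\bm x$ \emph{admissible} if $Q(\bm x,\cdot)$ is finite on a neighborhood of $\Xi_0$ in $\Xi$. For such $\bm x$, compactness gives $|Q_\epsilon(\bm x,\cdot)|\le C$ on $\Xi_0$ for small $\epsilon$. By \eqref{eq:radii}, $B(\bxi^i,4p\rho_i)\subset\Xi$. Once $4p\epsilon_N<\epsilon$, Theorem~\ref{thm:main}(ii) shows that $\bm x$ and $\theta_i=Q_\epsilon(\bm x,\bxi^i)$ are feasible for \eqref{eq:lf}. Apply the strong law of large numbers, and then let $\epsilon\downarrow0$ along a sequence. By bounded convergence,
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\LF(\bm\rho)\le\bm c^\top\bm x+\E\big[\bar Q(\bm x,\tilde\bxi)\big]\qquad\text{almost surely.}
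\end{equation}

\emph{Step 2: case (a).} Here $\Xi_0=\Xi$, so $\bm x^\star$ is admissible. The function $Q(\bm x^\star,\cdot)$ is semialgebraic on the subset of $\R^d$ where it is finite. It is therefore continuous on that subset outside a set of dimension less than $d$ \citep[Chapter~2]{bochnak1998}. Since $\Pp$ has a density, $\bar Q(\bm x^\star,\tilde\bxi)=Q(\bm x^\star,\tilde\bxi)$ almost surely. For $\bm x=\bm x^\star$, the right-hand side of \eqref{eq:upper} equals $v^\star$.

\emph{Step 3: case (b).} Fix $\bz\in\Xi_0$, and consider the convex set
\[
\mathcal W=\Big\{\bm w\in\R^p:\ \bm M(\bz)(\bm x^0;\bm y;1)+C\bm e_{m+1}+\sum_{\ell\in[p]}w_\ell\bm u_\ell\ge\bm 0\ \text{ for some }\bm y\Big\}.
\]
For each $k$ and small $\tau>0$, the two points $\bz\pm\tau\bm e_k$ lie in $\Xi$. The decisions given by (b) at these points show that $\mathcal W$ contains a positive and a negative multiple of $\bm e_{\pi(k)}$. Thus $\mathcal W$ contains a simplex with $\bm 0$ in its interior. Interpolating solutions at its vertices gives an affine map $\bm w\mapsto\bm y$ that satisfies the displayed inequality on a cube $[-t,t]^p$ with $t>0$. This is a solution of \eqref{eq:cert1} for $(\bm x^0,C)$ with $\bm t=t\bm e$.

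For $(\bm x^\star,Q(\bm x^\star,\bz))$, the constraint \eqref{eq:cert1} is solved by an optimal recourse decision $\bm y_0$ at $\bz$, with all other variables zero. Combine the two solutions with weights $\lambda\in(0,1)$ and $1-\lambda$, and put $\bm x_\lambda=\lambda\bm x^0+(1-\lambda)\bm x^\star$. The combination satisfies \eqref{eq:cert1} with every $t_\ell>0$, so it also satisfies \eqref{eq:cert2} for some $\rho>0$. Theorem~\ref{thm:main}(i) gives
\[
Q(\bm x_\lambda,\bxi)\le\lambda C+(1-\lambda)Q(\bm x^\star,\bz)\qquad\text{for all }\bxi\text{ near }\bz .
\]
Since $\bz\in\Xi_0$ was arbitrary, $\bm x_\lambda$ is admissible. For $\bm x=\bm x_\lambda$, the right-hand side of \eqref{eq:upper} is at most $\lambda(\bm c^\top\bm x^0+C)+(1-\lambda)v^\star$. Let $\lambda\downarrow0$ along a sequence. In both cases, we conclude that $\limsup_N\LF(\bm\rho)\le v^\star$ almost surely.

\emph{Step 4: the lower bound.} For large $N$, the linear program \eqref{eq:lf} is feasible and bounded below. Its optimal first-stage decisions $\bm x_N$ lie in a bounded set, and Theorem~\ref{thm:main}(i) gives
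\[
\LF(\bm\rho)\ge\bm c^\top\bm x_N+\frac1N\sum_{i\in[N]}Q(\bm x_N,\bxi^i).
\]
For a closed ball $X\subset\R^n$ with rational center and radius, the function $\min_{\bm x\in X}Q(\bm x,\cdot)$ is lower semicontinuous and at least $-C$ on $\Xi$. Almost surely, the strong law holds for all these countably many functions, with the limit $+\infty$ allowed. Suppose that $\bm x_N\to\bar{\bm x}$ along a subsequence. For every such $X$ with $\bar{\bm x}$ in its interior, the lower limit of $\LF(\bm\rho)$ along the subsequence is at least $\bm c^\top\bar{\bm x}+\E[\min_{\bm x\in X}Q(\bm x,\tilde\bxi)]$. Shrink $X$ to $\bar{\bm x}$. By lower semicontinuity and Fatou's lemma, the lower limit is at least $V(\bar{\bm x})\ge v^\star$. Together with the upper bound, this proves both claims.
\end{proof}

\section{Proof of Results in Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
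We reduce from 3SAT with $\nu$ variables and three literals per clause. Let $P$ be the set of $\bm\omega\in[0,1]^\nu$ for which the literals of every clause sum to at least $1$, where a literal has value $\omega_i$ or $1-\omega_i$. This polytope contains $\bm e/2$, and its binary points are the satisfying assignments. We use the following fact:
\begin{equation}\label{eq:middle}
\text{if the formula is unsatisfiable, every $\bm\omega\in P$ has a coordinate in $[1/3,2/3]$.}
\end{equation}
Indeed, every clause has a literal of value at least $1/3$. If no coordinate lies in $[1/3,2/3]$, that literal exceeds $2/3$, so rounding $\bm\omega$ satisfies the formula.

For parts (i) and (ii), we specify an auxiliary linear system $\mathcal S(\bxi)$ in $\bm\omega$ of the form $\bm G\bm\omega\ge\bm g$, $\bm E(\bxi)\bm\omega=\bm f(\bxi)$, where the inequalities describe $P$. The second-stage constraints are its Farkas alternative
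\[
\bm y\ge\bm 0,\qquad\bm G^\top\bm y+\bm E(\bxi)^\top\bm y'=\bm 0,\qquad\bm g^\top\bm y+\bm f(\bxi)^\top\bm y'\ge1 .
\]
They are feasible exactly when $\mathcal S(\bxi)$ has no solution. A parameter that appears in $j$ equations of $\mathcal S(\bxi)$ appears in $j$ columns of $\bm M(\bxi)$, so its matrix has rank at most $j$.

\emph{Part (i).} Let $a=\lceil1/\eta\rceil$, $L=\nu^a$, and $m_j=1/3+j/(3L)$ for $j=0,\ldots,L$. Take $d=\nu(L+1)$ parameters and the equations
\[
\xi_{ij}(\omega_i-m_j)=\tfrac13\qquad\forall i\in[\nu],\ 0\le j\le L .
\]
The instance has polynomial size and rank-one uncertainty. A satisfying assignment has $|\omega_i-m_j|\ge1/3$ for all $i,j$. It solves $\mathcal S(\bxi)$ for some $\bxi\in B(\bm 0,1)$, so $v(1)=+\infty$. If the formula is unsatisfiable, then by \eqref{eq:middle} every $\bm\omega\in P$ has $|\omega_i-m_j|\le1/(6L)$ for some $i,j$. Hence $\mathcal S(\bxi)$ has no solution when $\|\bxi\|_\infty<2L$. Since $(a+1)(1-\eta)\le a$, we have $d^{1-\eta}\le(2\nu^{a+1})^{1-\eta}<2L$. Thus $v(d^{1-\eta})=0$.

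\emph{Part (ii).} Take the equations $\omega_i=\xi_i$ and $\xi_i(1-\omega_i)=0$ for $i\in[\nu]$. Each parameter appears in two equations. The system $\mathcal S(\bxi)$ is solvable exactly when $\bxi$ is a satisfying assignment. This gives the two stated cases.

\emph{Part (iii).} Take parameters $(\bxi,\bxi')\in[0,1]^{2\nu}$ and recourse variables $(\bm a,\bm y)$, subject to
\begin{gather}
\bm 0\le\bm a\le\bm e,\qquad\xi_i(1-a_i)=\xi_i'a_i\quad\forall i\in[\nu],\label{eq:corner1}\\
\bm y\ge\bm 0,\qquad\bm G^\top\bm y=\bm e-2\bm a,\qquad\bm g^\top\bm y+\bm e^\top\bm a\ge\tfrac13 .\label{eq:corner2}
\end{gather}
Each parameter appears in one equation, so the uncertainty has rank one. By linear programming duality, \eqref{eq:corner2} is solvable in $\bm y$ if and only if
\begin{equation}\label{eq:corner3}
\min_{\bm\omega\in P}\ \sum_{i\in[\nu]}\big[a_i(1-\omega_i)+(1-a_i)\omega_i\big]\ \ge\ \tfrac13 .
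\end{equation}
If the formula is unsatisfiable, \eqref{eq:middle} gives \eqref{eq:corner3} for all $\bm a\in[0,1]^\nu$. The constraints \eqref{eq:corner1} are solved by $a_i=\xi_i/(\xi_i+\xi_i')$, with $a_i=0$ when the denominator vanishes. Thus $v(\rho)=0$ for all $\rho$. If $\bm\omega$ is a satisfying assignment, take $\bxi=\tau\bm\omega$ and $\bxi'=\tau(\bm e-\bm\omega)$ with any $\tau\in(0,1]$. Then \eqref{eq:corner1} forces $\bm a=\bm\omega$, and \eqref{eq:corner3} fails. Thus $v(\rho)=+\infty$ for all $\rho>0$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:geometry}}\label{app:geometry}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
\emph{(ii) implies (i).} Fix $\bz\in\Xi$, and let $\mathcal T$ be the cone generated by $\Xi-\bz$. It is a product of one cone per block. In particular, it is generated by finitely many vectors $\bxi-\bz$, where $\bxi\in\Xi$ differs from $\bz$ in a single block. Consider the following system, which is linear in $(\bm y,\bm w)$:
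\begin{equation}\label{eq:lifted}
\bm W_0\bm y+\sum_{k\in[d]}\big(\zeta_kz_k(\bm y)+w_k\big)\bm g_k\ge\bm b,\qquad z_k(\bm y)>0\quad\forall k\in[d].
\end{equation}
The set $\mathcal W$ of vectors $\bm w$ for which it has a solution is convex. By active feasibility, $\bm 0\in\mathcal W$. The functions $z_k$ agree within each block, so active feasibility also puts a positive multiple of each of the above generators in $\mathcal W$. Hence $\mathcal W$ contains all sufficiently short vectors of $\mathcal T$.

A product of simple polytopes is simple, so the facets of $\Xi$ through $\bz$ have linearly independent normals. In suitable linear coordinates $\bm w'$, we therefore have $\mathcal T=\R^a_+\times\R^{d-a}$. For small $\tau>0$, the simplex
\[
\Delta=\Big\{\bm w:\ w_i'\ge0\ \ (i\le a),\quad w_i'\ge-\tau\ \ (i>a),\quad\sum_iw_i'\le\tau\Big\}
\]
lies in $\mathcal W$ and is a neighborhood of $\bm 0$ in $\mathcal T$. Interpolate solutions at its vertices, as in \citet{bertsimas2012}. This gives an affine map $\bm y_0+\bm Y\bm w$ that solves \eqref{eq:lifted} for all $\bm w\in\Delta$.

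For $\bxi\in\Xi$ near $\bz$, put $\bm\delta=\bxi-\bz$ and consider the equations
\[
w_k=\delta_k\,z_k(\bm y_0+\bm Y\bm w),\qquad k\in[d].
\]
They have the form $\bm w=\bm\phi(\bm\delta)+\bm K(\bm\delta)\bm w$ with $\bm\phi$ and $\bm K$ linear. For small $\bm\delta$, their unique solution is $\bm w=(\bm I-\bm K(\bm\delta))^{-1}\bm\phi(\bm\delta)$, and it tends to $\bm 0$ with $\bm\delta$. Since $z_k(\bm y_0)>0$, each block of $\bm w$ is then a positive multiple of the same block of $\bm\delta\in\mathcal T$. As $\mathcal T$ is a product, $\bm w\in\mathcal T$, and so $\bm w\in\Delta$ for small $\bm\delta$. Substitution in \eqref{eq:lifted} shows that the linear-fractional rule $\bm y_0+\bm Y\bm w$ solves \eqref{eq:system} at $\bxi$.

\emph{(i) implies that $\Xi$ is a product.} Suppose that $\Xi$ is not a product over the blocks. Then some facet normal has nonzero entries in two blocks, one of which we call $J_1$. Choose $\bz$ in the relative interior of this facet, and write the facet inequality as $\alpha(\bxi)\ge\beta(\bxi)$. Here $\alpha$ is a nonzero linear function of the $J_1$ coordinates of $\bxi-\bz$, and $\beta$ is a nonzero linear function of its other coordinates. Consider the system
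\[
1\le y\le2,\qquad\alpha(\bxi)\,y\ge\beta(\bxi),\qquad\alpha(\bxi)\,y\ge2\beta(\bxi).
\]
It has the form \eqref{eq:system}, with $z_k(y)=y$ on $J_1$ and $z_k\equiv1$ elsewhere. It is actively feasible: take $y=2$ if $\alpha(\bxi)\ge0$, and $y=1$ otherwise. On the facet we have $\alpha=\beta$, so the system forces $y=2$ where $\alpha>0$ and $y=1$ where $\alpha<0$. Both signs occur on the facet arbitrarily close to $\bz$, because $\alpha$ is not a multiple of $\alpha-\beta$. No feasible rule is continuous at $\bz$, which contradicts (i).

\emph{(i) implies that $\Xi$ is simple.} Suppose that $\bz$ is a non-simple vertex. By Theorem~3 of \citet{dai2026}, some system $\bm W\bm y+\bm H\bxi\ge\bm b$ is feasible for every $\bxi\in\Xi$, but no affine rule solves it on any neighborhood of $\bz$ in $\Xi$. This system has $z_k\equiv1$, so it respects the partition and is actively feasible. By (i), it has a locally feasible rule that is differentiable at $\bz$.

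Replace this rule by its first-order Taylor polynomial at $\bz$. A constraint that is slack at $\bz$ remains slack nearby. For a constraint that is tight at $\bz$, the slack of the original rule has a nonnegative derivative in every direction $\bxi-\bz$ with $\bxi\in\Xi$, so the Taylor polynomial satisfies it on $\Xi$. This gives a locally feasible affine rule, a contradiction. Thus $\Xi$ is simple, and so is each of its factors.
\end{proof}

\end{document}
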